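# A subexponential criss-cross method for quadratic programming and sufficient linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Key words:** criss-cross method, principal pivoting, quadratic programming, sufficient matrices, randomized algorithms.

**Abstract.** The criss-cross method of Klafszky and Terlaky solves the linear complementarity problem (LCP) of a convex quadratic program by diagonal and exchange pivots, chosen from the signs of the tableau. It is finite, but it can take exponentially many pivots.

We give a randomized method that uses the same two kinds of pivots and the same information. For every LCP of order $N$ with a sufficient matrix, and so for every convex quadratic program, it finds a solution or proves infeasibility in an expected number of
$$\exp\big(O(N\log\log N/\log N)\big)$$
pivots. No nondegeneracy or feasibility assumption is needed.

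In general some pivots may be made in feasible rows. For P-matrices, including the positive definite case, a simpler version has the same bound and makes only diagonal pivots on strictly negative basic variables.

## 1 Introduction

Klafszky and Terlaky [15] extended the least-index criss-cross method from linear to convex quadratic programming (QP). Their main theorem states that the method is finite. It moves through complementary bases by diagonal and exchange pivots, maintains no feasibility, and reads only signs. For definite matrices it is Murty's scheme [19].

Finiteness was later proved for sufficient matrices and their oriented matroid analogue [13], [8], and for other index rules [4]; see the survey [9]. These proofs exclude cycling, and so bound the work only by the number of complementary bases, which can be $2^N$. The least-index rule is in fact exponential for linear programs [20] and for symmetric positive definite matrices [6].

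A related line of work studies unique sink orientations of cubes, which describe principal pivoting on P-matrices [21], [22]. For acyclic orientations, the Random-Facet rule [14], [18], [10] and its recent refinement [12] are subexponential. Their analysis needs acyclicity, which fails for P-matrices [7]. For general orientations, the best bounds recorded in [1], [12] are $O(1.61^N)$ for deterministic and $O(1.438^N)$ for randomized algorithms, and these algorithms may jump between arbitrary vertices.

Methods that use numerical values solve rational convex QP in polynomial time [16]. For sufficient matrices, the bounds for interior point methods depend on the handicap of the matrix, which can be exponential in the input size [5], [17].

The aim of this paper is to replace finiteness by a subexponential bound, for all sufficient matrices, while using only signs and the two pivots of [15]. Two differences from the least-index rule should be stated at once.

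- The method is randomized and keeps a polynomial amount of memory. It always terminates, but the bound concerns the expected number of pivots.
- Call a pivot *admissible* if it removes a negative basic variable by increasing a nonbasic one. We obtain admissibility of all pivots for P-matrices only. In the general case some pivots may be inadmissible, as can also happen in Algorithm III of [15].

Several ingredients are borrowed. The first recursive call is that of Random-Facet. The separation property of Section 2 is essentially the characterization of unique sink orientations by Szabó and Welzl [22]. Gärtner and Schurr [11] obtained such orientations from linear and quadratic programs by regularization. Discarding candidates on counterexamples is the elimination procedure familiar from learning theory [23].

The step that replaces acyclicity is a pigeonhole argument. The result of one random recursive call usually agrees, on about $\frac12\log_2N$ indices, with the results of many calls that were never made. Those calls determine many coordinates of the solution, and we can identify enough of these coordinates by solving smaller problems.

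Section 2 collects the properties of tableaus that we need. Section 3 contains the algorithm and the main theorem. Special cases and a deterministic modification follow in Section 4.

We write $[N]=\{1,\dots,N\}$. A vector $y\in\{0,1\}^N$ is called a *pattern*, and $\bar y$ is its complement.

## 2 Basic properties

### 2.1 The problem and its tableaus

The LCP asks for $w,z\in\mathbb R^N$ with
$$w=Mz+q,\qquad w\ge0,\quad z\ge 0,\qquad w_iz_i=0\quad(i\in[N]).\tag{1}$$

The matrix $M$ is *column sufficient* if $x_i(Mx)_i\le0$ for all $i$ implies $x_i(Mx)_i=0$ for all $i$. It is *sufficient* if both $M$ and $M^T$ are column sufficient [3]. Positive semidefinite matrices and P-matrices are sufficient.

The convex QP
$$\min\{f^Tx+\tfrac12\|Cx\|^2+\tfrac12\|s\|^2:\ Ax+Bs\ge g,\ x\ge0\}$$
and its dual are equivalent [15] to (1) with
$$M=\begin{pmatrix}BB^T&A\\-A^T&C^TC\end{pmatrix},\qquad q=\begin{pmatrix}-g\\ f\end{pmatrix}.$$
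This $M$ is positive semidefinite; it is the negative of the matrix used in [15]. From now on $M$ is any sufficient matrix.

A pattern $y$ selects $z_i$ if $y_i=1$ and $w_i$ if $y_i=0$. A pattern $b$ is a *complementary basis* if the equations in (1) can be solved for the selected variables $\beta$ in terms of the others $\eta$. The result is the *tableau*
$$\beta=T\eta+p,$$
where $\beta_i$ and $\eta_i$ are the two variables of pair $i$.

The tableau is *terminal* in two cases. If $p\ge0$, it gives a solution of (1). If some row $r$ has $p_r<0$ and $T_{rs}\le0$ for all $s$, then (1) has no solution.

The following facts are standard [2].

**Lemma 1.** *In every tableau $T_{rr}\ge0$. If $T_{rr}=0$, then $\operatorname{sign}T_{rs}=-\operatorname{sign}T_{sr}$ for all $s$.*

**Proof.** The subspace $\{(Tx,x)\}$ arises from $\{(Mx,x)\}$ by interchanging the two coordinates of some pairs. The same holds for their orthogonal complements $\{(x,-T^Tx)\}$ and $\{(x,-M^Tx)\}$. An interchange does not alter the product within a pair, so $T$ is sufficient. Taking $x=e_r$ gives $T_{rr}\ge0$.

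Let $T_{rr}=0$ and $T_{sr}\ne0$. Choose $\lambda$ with $\lambda T_{sr}+T_{ss}<0$, so that $\lambda T_{sr}<0$. For $x=\lambda e_r+e_s$, the product $x_s(Tx)_s$ is negative. The only other product that can be nonzero is $x_r(Tx)_r=\lambda T_{rs}$, so it is positive. If $T_{rs}\neq0$, apply the same argument to $T^T$. ∎

If $T_{rr}>0$, a **diagonal pivot** at $r$ changes $b_r$. If $T_{rr}=0$ and $T_{sr}\ne0$, the principal submatrix on $\{r,s\}$ is nonsingular by Lemma 1, and an **exchange pivot** at $(r,s)$ changes $b_r$ and $b_s$.

### 2.2 Patterns that are not bases

We attach a set $V(y)$ of violated indices to every pattern $y$, whether or not it is a basis. The set is read from the signs of one tableau.

For a complementary basis $b$, put $Z=\{j:b_j\ne y_j\}$. We call $b$ **normal for $y$** if
$$T_{ij}=0\quad\text{whenever } j\in Z\text{ and either }i\in Z\text{ or }i<j.\tag{2}$$

**Normalization.** While (2) fails, take the least $j$ for which it fails. If $T_{jj}>0$, make a diagonal pivot at $j$. Otherwise take the least $i$ for which (2) fails with this $j$, and make an exchange pivot at $(j,i)$.

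Each pivot removes $j$ from $Z$. An exchange pivot also either removes $i$ or inserts an index $i<j$. Hence

$$\text{each pivot of the normalization decreases }\textstyle\sum_{j\in Z}j.\tag{3}$$

In particular, a normal basis is reached after at most $N(N+1)/2$ pivots.

Next, let $\tilde q=q+(\delta,\delta^2,\dots,\delta^N)^T$. With $\tilde q$ in place of $q$, the vector $p$ becomes
$$\tilde p_l=p_l+(1-b_l)\delta^l-\sum_{m:\,b_m=1}T_{lm}\delta^m.\tag{4}$$
The coefficients of $\delta,\dots,\delta^N$ form a row of the inverse basis matrix, so they are not all zero. Fix $\delta>0$ so small that, in every tableau, each $\tilde p_l$ has the sign of its first nonzero coefficient. This sign is determined by $b$ and the signs in row $l$.

For a basis that is normal for $y$, define
$$\sigma_l=\begin{cases}\operatorname{sign}(-\tilde p_l)&\text{if } l\in Z,\\[2pt] \operatorname{sign}(-\tilde p_jT_{lj})&\text{if } l\notin Z\text{ and } j \text{ is the largest index in }Z\text{ with }T_{lj}\ne0,\\[2pt] \operatorname{sign}(\tilde p_l)&\text{if } l\notin Z\text{ and there is no such } j.\end{cases}$$
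Put $V(y)=\{l:\sigma_l<0\}$.

An index $l$ **separates** two patterns $u$ and $v$ if $u_l\ne v_l$ and $l$ lies in exactly one of $V(u)$ and $V(v)$.

**Lemma 2.**

*(a) The set $V(y)$ does not depend on the choice of the normal basis.*

*(b) Any two different patterns are separated by some index.*

*(c) If $V(y)=\emptyset$, then every normal basis for $y$ has a terminal tableau.*

**Proof.** Let $0<\theta<1$ and $\varepsilon_i=\theta^i$. For a pattern $y$, consider the square system
$$w=Mz+\tilde q,\qquad w_i=-\varepsilon_iz_i\ \text{ if }y_i=1,\qquad z_i=-\varepsilon_iw_i\ \text{ if }y_i=0.\tag{5}$$
Put $\hat w_i=w_i+\varepsilon_iz_i$ and $\hat z_i=z_i+\varepsilon_iw_i$. Then
$$\hat w_i\hat z_i=(1+\varepsilon_i^2)w_iz_i+\varepsilon_i(w_i^2+z_i^2).$$
If $w=Mz$, then either some $w_iz_i$ is positive or all these products vanish. In both cases,
$$w=Mz,\ (w,z)\ne0\quad\Longrightarrow\quad\hat w_i\hat z_i>0\text{ for some }i.\tag{6}$$

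A solution of the homogeneous version of (5) has $\hat w_i\hat z_i=0$ for all $i$, so it is zero by (6). Hence (5) has a unique solution. Let $\xi_i$ be the value in this solution of the variable selected by $y_i$, and put $\lambda_i=\varepsilon_i\xi_i$.

(a) Write (5) in a basis that is normal for $y$. For $i\notin Z$ we have $\beta_i=\xi_i$ and $\eta_i=-\lambda_i$. For $j\in Z$ we have $\eta_j=\xi_j$ and $\beta_j=-\lambda_j$. Since $T$ vanishes on $Z\times Z$,
$$\xi_i=\tilde p_i+\sum_{j\in Z}T_{ij}\xi_j-\sum_{m\notin Z}T_{im}\lambda_m\qquad(i\notin Z),\tag{7}$$
$$\lambda_j=-\tilde p_j+\sum_{m\notin Z}T_{jm}\lambda_m\qquad(j\in Z).\tag{8}$$

Multiply (7) by $\varepsilon_i$. By (2), only indices $j<i$ contribute to the first sum, and for them $\varepsilon_i\xi_j=\theta^{i-j}\lambda_j$. Thus, as $\theta\to0$,
$$\lambda_i=O\big(\theta(1+\|\lambda\|_\infty)\big)\qquad(i\notin Z).$$
Together with (8), this shows that $\lambda$ stays bounded. Consequently $\lambda_i=O(\theta)$ for $i\notin Z$, and
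$$\xi_j=(-\tilde p_j+O(\theta))\,\theta^{-j}\qquad(j\in Z).$$

Substituting in (7), we obtain $\operatorname{sign}\xi_l=\sigma_l\neq0$ for all $l$ and all small $\theta$. There are finitely many patterns and bases, so one $\theta$ serves for all of them. Since (5) does not involve the basis, (a) follows.

(b) The pair $(\hat w_i,\hat z_i)$ equals $(0,(1-\varepsilon_i^2)\xi_i)$ if $y_i=1$, and $((1-\varepsilon_i^2)\xi_i,0)$ if $y_i=0$. All $\xi_i$ are nonzero, so different patterns $y,y'$ give different solutions of (5).

Apply (6) to the difference of these solutions. The product at $l$ is $0$ if $y_l=y'_l$, and it is $-(1-\varepsilon_l^2)^2\xi_l\xi'_l$ otherwise. An index with a positive product therefore separates $y$ and $y'$.

(c) If $Z=\emptyset$, then $\tilde p>0$, and so $p\ge0$. Otherwise let $j=\max Z$. From $\sigma_j>0$ we get $\tilde p_j<0$. Every $l$ with $T_{lj}\ne0$ lies outside $Z$, and $\sigma_l>0$ gives $T_{lj}>0$. Since $T_{jj}=0$, Lemma 1 shows that row $j$ of $T$ is nonpositive. By (4), $p_j\le\tilde p_j<0$. ∎

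The numbers $\delta$ and $\theta$ serve only in the proofs. The algorithm never computes with them.

### 2.3 Faces and sinks

We shall use only the following consequence of Lemma 2(b). This weaker form is convenient for degenerate problems in Section 4.

> **Separation property.** If no index separates $u$ and $v$, then $V(u)=V(v)$, and $u$ and $v$ agree on this set.

A **face** with free set $G\subseteq[N]$ consists of all patterns with prescribed values outside $G$. A pattern $v$ of the face is a **sink** of it if $V(v)\cap G=\emptyset$. An index separating two patterns of the face must lie in $G$.

**Lemma 3.** *Let $V$ have the separation property, and let $F$ be a face with free set $G$.*

*(a) $F$ has a sink.*

*(b) If $v$ is a sink of $F$ and $u\in F$ is not, then $u_l\ne v_l$ for some $l\in V(u)\cap G$.*

*(c) Let $u,v\in F$, with $V(v)\cap G=\{j\}$ and $j\notin V(u)$. If $u$ and $v$ agree on $V(u)\cap G$, then $u_j\ne v_j$.*

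**Proof.** (a) Use induction on $|G|$; the case $G=\emptyset$ is trivial. Take $h\in G$, and let $u$ and $v$ be sinks of the two faces obtained by prescribing coordinate $h$. If neither is a sink of $F$, then $V(u)\cap G=V(v)\cap G=\{h\}$. No index separates them, so $u_h=v_h$, a contradiction.

In (b) and (c) we have $V(u)\ne V(v)$, so some $l\in G$ separates $u$ and $v$. In (b), $l$ must lie in $V(u)$. In (c), $l$ cannot lie in $V(u)$, so $l=j$. ∎

## 3 A subexponential criss-cross method for quadratic programming

The algorithm maintains a pattern $y$ and the tableau of a basis that is normal for $y$. Its only move is to **flip** an index $h\in V(y)$, that is, to change $y_h$ and then normalize.

The main procedure is $\mathrm{Solve}(G)$. It flips only indices of $G$, and it ends at a sink of the face with free set $G$ through the current pattern.

### Algorithm I

**Initialization.** Take any complementary basis $b$, for example $b=0$, and put $y=b$. Call $\mathrm{Solve}([N])$.

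**Solve$(G)$.**

1. If $G=\emptyset$, return. Otherwise put $n=|G|$ and $k=\lfloor\frac12\log_2n\rfloor$. Let $W$ consist of the $k$ least indices of $G$.
2. Choose $i\in G\setminus W$ uniformly at random and call $\mathrm{Solve}(G\setminus\{i\})$. If $i\notin V(y)$, return.
3. Store $c=y$. If $k\ge1$, call $\mathrm{Repair}(G,W,c)$. If now $V(y)\cap G=\emptyset$, return.
4. Call $\mathrm{Steer}(G,\{i\},\bar c)$.

**Steer$(G,H,a)$**, for $H\subseteq G$ and a pattern $a$.

Call $\mathrm{Solve}(G\setminus H)$. If some $h\in H\cap V(y)$ has $y_h\ne a_h$, flip the least such $h$ and start again. Otherwise return.

**Repair$(G,W,c)$**, with $\ell=k^2$.

- **R1.** Call $\mathrm{Steer}(G,W,c)$. Store $a=y$ and put $U=G\setminus W$.
- **R2.** If $|U|<\ell$, return. Otherwise form $\lfloor|U|/\ell\rfloor$ disjoint *blocks* in $U$, each of size $\ell$. Put $R=Y=\emptyset$ and run $\mathrm{Test}(\emptyset)$. If it succeeds, return.
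- **R3.** Call $\mathrm{Steer}(G\setminus R,\,W\setminus R,\,\bar c)$. If $V(y)\cap(G\setminus R)=\emptyset$, go to R5.
- **R4.** Flip the least $h\in V(y)\cap(W\setminus(R\cup Y))$ and run $\mathrm{Test}(R\cup\{h\})$.
  - (a) If the test fails, add $h$ to $R$, put $Y=\emptyset$, and go to R3.
  - (b) If it succeeds and $h\in V(y)$, add $h$ to $Y$ and go to R3.
  - (c) If it succeeds and $h\notin V(y)$, go to R5.
- **R5.** Delete from $U$ every $j$ with $y_j\ne a_j$. Go to R2.

**Test$(R')$**, used inside Repair.

For each block $H$ in turn, call $\mathrm{Steer}(G\setminus R',H,a)$. The test *succeeds*, and stops, as soon as one of these calls ends with $V(y)\cap(G\setminus R')=\emptyset$. If none does, it *fails*.

The pattern $a$ is a guess of the solution on the set $U$. If the guess is right on a whole block, the test finds a sink by solving much smaller problems. If it is wrong on every block, steps R3 and R4 find a counterexample, which is used to shrink $U$.

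We now justify the algorithm. Everything up to Theorem 1 uses only the separation property. In Lemmas 4 and 5 we assume, as an induction hypothesis, that Solve terminates and works as described on the smaller sets on which it is called.

**Lemma 4.** *$\mathrm{Steer}(G,H,a)$ makes at most $|H|+1$ calls of $\mathrm{Solve}(G\setminus H)$. At its end,*
$$V(y)\cap G\subseteq\{h\in H:y_h=a_h\}.\tag{9}$$
*If the face with free set $G$ has a sink that agrees with $a$ on $H$, then Steer ends at a sink of this face.*

**Proof.** An index of $H$ is flipped only towards $a$, so it is flipped at most once. Inclusion (9) is the stopping condition. If $v$ is a sink as described, then $y$ and $v$ agree on $V(y)\cap G$ by (9). By Lemma 3(b), $y$ is a sink. ∎

Let $F$ be the face in which $\mathrm{Solve}(G)$ works. Call $j\in G\setminus W$ a **twin** of $c$ if there is a pattern $v\in F$ such that
$$V(v)\cap G=\{j\}\qquad\text{and}\qquad v\text{ agrees with }c\text{ on }W.$$
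The algorithm does not know the twins.

**Lemma 5.** *Repair is well defined and finite. It directly initiates, through Steer and Test, $O(k^6)$ calls of Solve on sets of size $n-k$ and $O(nk^5)$ calls on sets of size at most $n-k^2$. If $c$ has at least $k^2$ twins, then Repair ends at a sink of $F$.*

**Proof.** For $R\subseteq W$, let $F_R$ consist of the patterns of $F$ that agree with $c$ on $R$. This is a face with free set $G\setminus R$. By Lemma 4, a test started in $F_R$ has the following property: if $\mathrm{Test}(R)$ fails, then every sink of $F_R$ differs from $a$ somewhere in every block.

*The invariant.* We claim that whenever R3 is entered:

1. $y\in F_R$;
2. every sink of $F_R$ differs from $a$ somewhere in every block;
3. $Y\subseteq W\setminus R$, and every sink of $F_R$ differs from $c$ at every index of $Y$.

This holds after R2. Suppose that R3 ends at a pattern $y$ that is not a sink of $F_R$. By (9), every $h\in V(y)\cap(G\setminus R)$ lies in $W\setminus R$ and has $y_h\ne c_h$.

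Take a sink $v$ of $F_R$. By Lemma 3(b), one of these indices has $v_h\ne y_h$, that is, $v_h=c_h$. By (3) of the invariant, this index is not in $Y$. So the index required in R4 exists, and flipping it brings $y$ into $F_{R\cup\{h\}}$.

There are three cases.

- In case (a), the failed test gives the invariant for the new $R$.
- In case (b), $V(y)\cap(G\setminus R)=\{h\}$ and $y_h=c_h$. By Lemma 3(b), every sink of $F_R$ differs from $c$ at $h$. The invariant is preserved.
- In case (c), $y$ is a sink of $F_R$.

Thus the invariant holds, and **R5 is always entered at a sink of $F_R$**.

*The number of calls.* Call the work from R2 to R5 a *round*. Each return from R4 to R3 increases the pair $(|R|,|Y|)$ lexicographically. Both entries are at most $k$, so a round executes R3 and R4 at most $(k+1)^2$ times each.

By (2) of the invariant, R5 deletes an index from every block. It therefore deletes at least $\lfloor|U|/\ell\rfloor\ge|U|/(2\ell)$ indices. Hence there are at most $2\ell\ln n+1=O(k^3)$ rounds.

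Each execution of R1 or R3 makes at most $k+1$ calls of $\mathrm{Solve}(G\setminus W)$. This gives $O(k^6)$ calls in all. There are $O(k^5)$ tests. Each makes at most $(n/\ell)(\ell+1)\le2n$ calls, on sets of size at most $n-\ell$.

*Twins are never deleted.* Let $\mathcal N$ be the set of patterns $u\in F$ such that $V(u)\cap G\subseteq W$ and $u$ agrees with $c$ on $V(u)\cap G$. The pattern $a$ belongs to $\mathcal N$ by (9). Every sink of every $F_R$ belongs to $\mathcal N$ as well.

Let $j$ be a twin, with corresponding pattern $v$. Every $u\in\mathcal N$ agrees with $v$ on $V(u)\cap G$, and $j\notin V(u)$. Lemma 3(c) gives $u_j\ne v_j$. Hence all patterns of $\mathcal N$ have the same $j$-th coordinate, namely $a_j$, and R5 never deletes $j$.

If there are at least $\ell$ twins, then $|U|\ge\ell$ throughout. Repair can then return only after a successful $\mathrm{Test}(\emptyset)$, that is, at a sink of $F$. ∎

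**Lemma 6.** *Let $V$ have the separation property. For all random choices, $\mathrm{Solve}(G)$ terminates at a sink of its face. The expected number of calls of Solve generated by $\mathrm{Solve}([N])$, and the expected number of flips, are at most $\exp(O(N\log\log N/\log N))$.*

**Proof.** *Correctness.* All recursive calls are on proper subsets of $G$, so induction and Lemmas 4 and 5 give termination. A return in step 1, 2 or 3 occurs at a sink.

If step 4 is reached, then $V(c)\cap G=\{i\}$. By Lemma 3(a) and (b), $F$ has a sink that differs from $c$ at $i$. By Lemma 4, step 4 ends at a sink.

*Step 4 is rare.* Let $n\ge4$. Fix the starting pattern, and fix the sequence of random choices supplied to the recursive call of step 2. This sequence is independent of $i$. For each $j\in G\setminus W$, let $v^j$ be the pattern at which that call would end if $i=j$.

Let $J$ be the set of those $j$ with $j\in V(v^j)$. For $j\in J$ we have $V(v^j)\cap G=\{j\}$. Divide $J$ into classes according to the restriction of $v^j$ to $W$. There are at most $2^k\le\sqrt n$ classes.

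If $i\notin J$, the procedure returns in step 2. If $i\in J$, then $c=v^i$, and every member of the class of $i$ is a twin of $c$. By Lemma 5, step 4 is reached only if this class has fewer than $k^2$ members. Such classes contain at most $k^2\sqrt n$ indices altogether. Since $i$ is uniform, step 4 is reached with probability at most
$$\pi_n=\frac{k^2\sqrt n}{n-k}.$$

*The recurrence.* Let $t(n)$ be the supremum of the expected total number of calls in $\mathrm{Solve}(G)$, counting the initial call. The supremum is over all $V$ with the separation property, all starting patterns, and all $G$ with $|G|\le n$. It is finite by the bounds above.

Each call uses fresh random choices, so $t$ also bounds its expected cost conditional on the past. Step 4 makes at most two calls. By Lemma 5 there is an absolute constant $C_0$ such that, for $n\ge4$,
$$t(n)\le1+(1+2\pi_n)\,t(n-1)+C_0k^6\,t(n-k)+C_0nk^5\,t(n-k^2).\tag{10}$$

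Put
$$\kappa_m=\max\{3,\lfloor\tfrac12\log_2m\rfloor\},\qquad\gamma_m=\frac{8\ln\kappa_m}{\kappa_m},\qquad\Gamma(n)=\sum_{m=1}^n\gamma_m.$$
The sequence $\gamma_m$ is nonincreasing, so $\Gamma(n)-\Gamma(n-d)\ge d\gamma_n$ for $0\le d\le n$.

We show that $t(n)\le Ke^{\Gamma(n)}$ for a constant $K\ge1$. Suppose that this holds below $n$ and that $k\ge3$. Dividing (10) by $Ke^{\Gamma(n)}$ gives
$$\frac{t(n)}{Ke^{\Gamma(n)}}\le e^{-n\gamma_n}+(1+2\pi_n)e^{-\gamma_n}+C_0k^{-2}+C_0nk^{5-8k}.$$

Since $4^k\le n<4^{k+1}$, the right side is
$$e^{-8\ln k/k}+O(k^{-2}).$$
This is less than $1$ for all $n\ge n_1$, where $n_1$ does not depend on $K$. Choosing $K$ to cover the values $n<n_1$ completes the induction.

Splitting the sum at $m=\sqrt N$ gives $\Gamma(N)=O(N\log\log N/\log N)$. Finally, each flip is followed by a call of Solve before the next flip, so the flips do not outnumber the calls. ∎

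**Theorem 1.** *Let $M$ be a real sufficient matrix of order $N$, and let $q$ and the starting complementary basis be arbitrary. Algorithm I makes only diagonal and exchange pivots, and it reads only the signs of the current tableau. It always terminates, with a solution of (1) or with a row proving that there is none. The expected number of pivots is at most*
$$\exp\big(O(N\log\log N/\log N)\big),$$
*with an absolute implied constant. The expected number of arithmetic operations satisfies a bound of the same form, and the storage is polynomial in $N$.*

**Proof.** By Lemma 2(b), $V$ has the separation property. By Lemma 6, the algorithm ends with $V(y)=\emptyset$. By Lemma 2(c), the final tableau is terminal.

The sum $\sum_{j\in Z}j$ starts at $0$. Changing one coordinate of $y$ raises it by at most $N$, and each pivot lowers it by (3). Hence the number of pivots is at most $N$ times the number of flips, and Lemma 6 gives the bound.

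Each call of Solve does polynomial work outside its recursive calls. The recursion has depth at most $N$. Besides the single current tableau, each level stores only a bounded number of patterns, index sets and counters. ∎

## 4 Modifications and special cases

### 4.1 Definite matrices and P-matrices

Suppose that $M$ is a P-matrix. This includes the definite case of [15], in which $BB^T$ and $C^TC$ are positive definite. Every pattern is then a complementary basis, and neither normalization nor perturbation is needed.

**Algorithm II.** Run Algorithm I with $b=y$ and $V(y)=\{i:p_i<0\}$. A flip is a single diagonal pivot.

**Theorem 2.** *Let $M$ be a P-matrix, and let $q$ and the starting basis be arbitrary. Algorithm II reads only the signs of the basic solution, and each of its steps is a diagonal pivot on a strictly negative basic variable. It always terminates at the solution of (1), after an expected number of at most $\exp(O(N\log\log N/\log N))$ pivots.*

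**Proof.** By Lemma 6, it suffices to check the separation property. We use the characterization of P-matrices by the condition that every $x\ne0$ has an index $l$ with $x_l(Mx)_l>0$ [2].

Suppose that the basic solutions $(w,z)$ and $(w',z')$ of $u$ and $v$ differ. Then $z\ne z'$, so $(w_l-w'_l)(z_l-z'_l)>0$ for some $l$. This requires $u_l\ne v_l$, and it requires the two basic variables of pair $l$ to have strictly opposite signs. So $l$ separates $u$ and $v$.

Hence, if no index separates $u$ and $v$, their basic solutions coincide. The same variables are then negative in both, and these variables are basic in both. This is the separation property. ∎

Thus Algorithm II uses exactly the steps of Murty's scheme and changes only the choice among the negative variables.

In a unique sink orientation of the $N$-cube, let $V(y)$ be the set of outgoing directions at $y$. Any two different vertices are separated [22]. By Lemma 6, Solve therefore reaches the sink along directed edges within the same expected bound, even if the orientation has cycles.

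### 4.2 Linear programming

For a linear program we have $B=0$ and $C=0$. All diagonal elements of all tableaus vanish, so Algorithm I makes only exchange pivots. As in [15], each of them is one ordinary pivot of the linear program, carried out in the primal and the dual tableau together. Theorem 1 applies without an initial feasible basis and without ratio tests.

### 4.3 A deterministic modification

By Lemma 2(b) and the characterization in [22], the map $V$ of Section 2.2 describes a unique sink orientation for every sufficient matrix. Normalization evaluates it at any pattern in at most $N(N+1)/2$ pivots.

The deterministic algorithm of Szabó and Welzl [22] finds the sink of such an orientation with $O(1.61^N)$ evaluations. Using it in place of Solve gives a deterministic method for sufficient matrices with $O(N^2\,1.61^N)$ diagonal and exchange pivots, again chosen from signs alone. These pivots need not be admissible.

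## 5 Summary

The finiteness theorem of the quadratic criss-cross method has been strengthened to a subexponential expected bound, for a randomized rule with the same kinds of pivots and the same sign information. The bound holds for every LCP with a sufficient matrix, including degenerate and infeasible ones. For P-matrices it is attained with admissible diagonal pivots only.

The result is asymptotic, and no practical efficiency is claimed. We have not obtained a deterministic subexponential rule, nor a subexponential rule whose pivots are all admissible for every sufficient matrix.
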